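\documentclass{llncs}
\usepackage{amsmath}
\newcommand{\pn}{\mathrm{Min}}
\newcommand{\px}{\mathrm{Max}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\High}{\mathrm{High}}
\begin{document}
\mainmatter
\title{Simple Recursive Games: Linear Time on Planar Graphs, and an Inverse-Ackermann Lower Bound for Black-Box Retrograde Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simple Recursive Games: Linear Time and a Lower Bound}
\institute{}
\maketitle

\begin{abstract}
Andersson, Hansen, Miltersen and S\o{}rensen asked whether a simple recursive game with $m$ arcs and $n$ terminals can be solved in linear time by a comparison-based algorithm. We settle two restricted forms of this question. On planar graphs the answer is yes: all values and a subgame perfect equilibrium can be found deterministically in $O(m)$ time. For algorithms that access the graph only through retrograde analysis the answer is no, even if they may interrupt, copy, extend and resume the analysis. For $m\geq 2n$, such an algorithm needs $\Omega(m\,\alpha(m,n))-O(m)$ operations to find a single value, if it is deterministic or fails with probability less than $1/\log n$. We do not settle the unrestricted question.
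\end{abstract}

\section{Introduction}
A game on an acyclic graph is solved by backwards induction in linear time, whatever its payoffs are. A game on a graph with cycles is solved in linear time by \emph{retrograde analysis}, provided that its only outcomes are winning, losing and drawing \cite{Condon,Thompson}. When cycles and arbitrary payoffs occur together, neither method suffices. Retrograde analysis wants the payoffs in sorted order, and sorting takes more than linear time. This paper is about when that cost can be avoided.

\subsection{Simple Recursive Games}
In a \emph{simple recursive game} \cite{AHMS}, also known as a deterministic graphical game \cite{Washburn}, players Max and Min move a token through a digraph. The owner of the current vertex picks the arc. When the token arrives at a terminal, Min pays Max the real number written there, and if it never arrives nothing is paid. A \emph{weak solution} consists of the value of a given starting vertex and positional strategies that are optimal from it. A \emph{strong solution} consists of all values and positional strategies that are optimal from everywhere.

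For a game with $m$ arcs and $n$ terminals, Andersson, Hansen, Miltersen and S\o{}rensen \cite{AHMS} found a strong solution in time $O(m+n\log n)$. Adapting a technique of Gabow and Tarjan \cite{GT}, they found a weak solution in time $O(m+m(\log^*m-\log^*\frac mn))$. They posed the following as their main open problem.

\vspace{1em}\noindent
{\bf Question.} {\em Is there a comparison-based algorithm that finds a weak, or a strong, solution in $O(m)$ time?}
\vspace{1em}

\noindent They also asked whether $O(m)$ comparisons suffice for a strong solution when time is ignored. For weak solutions, Paterson had observed that $O(n)$ comparisons suffice (see \cite{AHMS}), so a lower bound cannot come from counting comparisons alone.

\subsection{Later Work}
Chechik, Kaplan, Thorup, Zamir and Zwick \cite{CKTZZ} announced a deterministic linear time algorithm for weak solutions, based on running two retrograde analyses side by side and interrupting the slower one. Gorbachev \cite{Gorbachev} has given a counterexample to it. He also showed that the directed bottleneck path problem reduces to solving a game. For the single-source version of that special case, Duan, Lyu and Xie \cite{DLX} obtained expected time $O(m\sqrt{\log n})$. For general games, we know of no published improvement on the bounds of \cite{AHMS}.

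\subsection{Our Results}
We do not answer the question in full generality. We answer it positively after restricting the graphs, and negatively after restricting the algorithms.

\subsubsection*{Strong Solutions in Linear Time.}
A game on a planar graph can be strongly solved in deterministic $O(m)$ time by comparisons (Theorem~\ref{thm:strong} and Corollary~\ref{cor:planar}). On any fixed subgraph-closed class with separators of size $O(N^{1-\gamma})$, where $N$ is the number of vertices and $\gamma>0$, the same algorithm uses $O(m)$ comparisons. It takes $O(m)$ time there too once a certain decomposition, which is independent of the payoffs, is given. This covers all proper minor-closed classes.

The algorithm follows the linear time planar shortest path algorithm of Henzinger, Klein, Rao and Subramanian \cite{HKRS} in using nested regions, each of which works for a limited time when called. We combine this with rollback, an idea from Jefferson's method for distributed simulation \cite{Jefferson}. A region runs ahead of the rest of the game, and its premature work is undone when news arrives from outside.

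\subsubsection*{A Lower Bound for Weak Solutions.}
The algorithms of \cite{AHMS} find the value of the starting vertex by combining comparisons with retrograde analysis. We consider all algorithms of this kind. They may start the analysis from any set of terminals, watch which of Max's vertices it finds, interrupt it, add terminals, and return to any earlier state at no cost. They may not inspect the arcs.

For $m\geq 2n$, we show that a deterministic such algorithm needs more than $(\alpha(m,n)-5)m/80$ operations, where $\alpha$ is the inverse Ackermann function. A randomized one exceeds this bound or errs with probability at least $1/\log n$ (Theorem~\ref{thm:weak}). So no way of scheduling retrograde analyses gives linear time in the worst case, or even with high probability. The theorem gives no superlinear bound on the expected time.

The proof plays two costs against each other. An algorithm that interrupts its analyses early is made to do too much sorting, and one that interrupts them late is made to repeat them. The adversary has the doubly recursive shape familiar from the lower bounds of Tarjan \cite{Tarjan} and Pettie \cite{Pettie}.

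\section{Preliminaries}
\begin{definition}
A \emph{simple recursive game (SRG)} consists of a digraph on $V_{\px}\cup V_{\pn}\cup T$, whose sinks are exactly the terminals $T$, and payoffs $p:T\to\mathbf{R}$. We write $\Val(v)$ for the value of the game started at $v$, with infinite play worth $0$.\qed
\end{definition}
We assume that there are no parallel arcs and that every terminal has an incoming arc. Time is measured on a random access machine that can only compare payoffs with each other and with $0$. Logarithms are binary.

\begin{definition}
The \emph{attractor} $\Attr(S)$ of $S\subseteq T$ is the least superset of $S$ that contains every $\px$-vertex with some successor in it and every $\pn$-vertex with all its successors in it.\qed
\end{definition}
Retrograde analysis builds this set one vertex at a time. Let $T_y$ be the set of terminals with payoff at least $y$. For $y>0$, Max can secure $y$ exactly when he can force the token into $T_y$, so
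\begin{equation}\label{eq:attr}
\Val(v)\geq y\iff v\in\Attr(T_y).
\end{equation}

\begin{proposition}[\cite{AHMS}]\label{prop:recover}
Given the values of all vertices of an SRG, a strong solution can be computed in $O(m)$ time.\qed
\end{proposition}
\begin{remark}
To solve a game strongly, it is therefore enough to compute $\max(\Val(v),0)$ for all $v$. A second run, with the players exchanged and the payoffs negated, gives the negative values.
\end{remark}

Our algorithm uses the following form of the recursive divisions of \cite{Frederickson,HKRS}. Put $s_i=2^{2^i}$.

\begin{definition}\label{def:division}
Consider a rooted tree whose leaves are the arcs of a game. The leaves have level $0$, a parent is one level above its children, and the root has level at least $1$. A node is called a \emph{region} and is identified with the set of arcs below it.

The \emph{home} of a vertex $v$ is the lowest region of positive level containing all arcs incident to $v$. We call $v$ a \emph{boundary vertex} of $R$ if $R$ contains such an arc and lies strictly below the home of $v$. Let $b(R)$ be one plus the number of boundary vertices of $R$.

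The tree is a \emph{$(C,\gamma)$-division} if every region of level $i$ has at most $Cs_i$ arcs, and the sum of $b(R)$ over each level $i$ below the root is at most $Cm/s_i^\gamma$.\qed
\end{definition}

\begin{lemma}\label{lem:division}
Let $0<\gamma<1$. Fix a subgraph-closed class in which every $N$-vertex graph can be split, by deleting $O(N^{1-\gamma})$ vertices, into two mutually non-adjacent parts of at most $2N/3$ vertices. Every game whose underlying graph is in the class has an $(O(1),\gamma)$-division. For planar games, an $(O(1),1/2)$-division can be found in $O(m)$ time.
\end{lemma}
\begin{proof}
This is a standard construction \cite{Frederickson}. Separate the graph recursively, keeping the separator in both pieces and giving each arc to one piece containing its ends. The regions of level $i$ are the maximal pieces with at most $s=s_i$ vertices. Graphs in such a class are sparse \cite{LRT}, so each region has $O(s)$ arcs.

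A piece has at least a third of the vertices of its parent. For an $N$-vertex piece with $N\geq s/3$, let $\beta(N)$ bound the number of extra vertex copies made on the way down to level $i$. Then $\beta(N)=0$ for $N\leq s$. Otherwise $\beta(N)\leq\beta(N_1)+\beta(N_2)+O(N^{1-\gamma})$, where $N_1,N_2\geq N/3$ and $N\leq N_1+N_2\leq N+O(N^{1-\gamma})$. When $s$ exceeds a constant, induction gives $\beta(N)\leq\lambda(3N/s^\gamma-N^{1-\gamma})$ for a constant $\lambda$. This bounds the sum of the $b(R)$. On the finitely many lower levels we use single arcs as regions, and we discard regions without arcs.

For a biconnected triangulated plane graph and an exponentially increasing sequence of sizes above a constant, Klein, Mozes and Sommer \cite{KMS} compute nested divisions in $O(N)$ time. The division for size $s$ has $O(N/s)$ pieces, each with $O(s)$ vertices, of which $O(\sqrt s)$ are shared with other pieces. Apply this to a triangulation of the underlying graph, and give each arc to one smallest piece containing its ends.
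\qed\end{proof}

For the lower bound we need a model. Here all payoffs are positive and distinct, and the starting vertex $v_0$ belongs to Max.

\begin{definition}\label{def:blackbox}
A \emph{black-box algorithm} is given $T$, $v_0$ and a bound $m$ on the number of arcs, and must name the terminal with payoff $\Val(v_0)$, if there is one. It keeps a collection of \emph{states} $(S,W)$ with $S\subseteq T$ and $W\subseteq\Attr(S)\cap V_{\px}$, initially only $(\emptyset,\emptyset)$. Each of the following \emph{operations} has unit cost, and all other computation is free.
\begin{enumerate}
\item \emph{Compare} two payoffs.
\item \emph{Add} a terminal $t$ to a state $(S,W)$. This creates $(S\cup\{t\},W)$.
\item \emph{Step} from a state $(S,W)$. Retrograde analysis from $S$ is continued until it finds a $\px$-vertex $v\notin W$. Then $v$ is reported and $(S,W\cup\{v\})$ is created. If there is no such vertex, the step is \emph{refused}.
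\end{enumerate}
All states ever created remain available.\qed
\end{definition}
\begin{remark}
The algorithms of \cite{AHMS} repeatedly split a range of payoffs into ordered groups and determine the group containing $\Val(v_0)$. A black-box algorithm does the latter with $O(m)$ operations. It adds the terminals above the range and then the groups from the top down, steps until it is refused after each group, and stops when $v_0$ is reported. The upper bounds of \cite{AHMS} for finding $\Val(v_0)$ thus hold in this model.
\end{remark}

Finally, let $A_1(x)=2^x$ and $A_{i+1}(x)=A_i^{(x)}(x)$, where the superscript denotes iteration. For $m\geq2n$ we use the following version of the inverse Ackermann function:
\[
\alpha(m,n)=\min\{i\geq1: A_i(\lceil m/n\rceil)\geq\log n\}.
\]
It is unbounded for $m=O(n)$. Note that $A_{i+1}(x)\geq A_i(A_i(x))$ and $A_i(x)\geq x+i+1$ for $x\geq2$.

\section{Solving Simple Recursive Games}
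\subsection{Strongly}
Fix $C$ and $\gamma>0$, and let a $(C,\gamma)$-division be given. Every region will carry out its own part of retrograde analysis, in order of decreasing payoff.

A region exchanges messages with its parent. Each message has a \emph{stamp} $y$, which is a positive payoff. There are three kinds.
\begin{itemize}
\item ``$v$ is \emph{won}'' travels downwards and asserts that $v\in\Attr(T_y)$.
\item ``$v$ is \emph{ready}'' travels upwards from a region $R$ containing arcs that leave $v$. It asserts that some of these arcs (if $v\in V_{\px}$), or all of them (if $v\in V_{\pn}$), lead into $\Attr(T_y)$.
\item A \emph{tick} travels upwards and asserts nothing.
\end{itemize}
Between calls, a region has at most one \emph{offer}, an upward message that its parent has not yet taken.

\paragraph{Algorithm.}
A region supports the calls \textsc{Start}, \textsc{Take} and $\textsc{Tell}(v,y)$. A leaf $(u,v)$ offers ``$u$ is ready'' with stamp $y$ after $\textsc{Tell}(v,y)$, and offers nothing after the other calls.

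A region $R$ of level $i\geq1$ has a binary heap ordered by stamps. It contains the offers of the children and some \emph{tasks}. The task $(v,j)$ is to inform the $j$th of those children that contain an arc entering $v$. A task for which there is no such child is never inserted.

The region also has a counter for every vertex $v$ that is a boundary vertex of a child and has an outgoing arc in $R$. For $v\in V_{\px}$ the counter starts at $1$. For $v\in V_{\pn}$ it starts at the number of children containing an arc leaving $v$.

A \emph{move} of $R$ removes a heap entry of largest stamp, say $y$, and acts on it.
\begin{enumerate}
\item For a task $(v,j)$, call $\textsc{Tell}(v,y)$ on the child in question, update that child's offer in the heap, and insert $(v,j+1)$ with stamp $y$.
\item For an offer, call \textsc{Take} on the child and insert its new offer, if any. If the removed offer says that $v$ is ready, decrement the counter of $v$. Suppose this takes the counter from $1$ to $0$. If $R$ is the home of $v$, record $f(v)=y$ and insert $(v,1)$ with stamp $y$. Otherwise the move \emph{yields} the message ``$v$ is ready'' with stamp $y$.
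\end{enumerate}
To \emph{advance}, $R$ begins a new list and makes moves, entering them in the list, until the first of the following applies.
\begin{itemize}
\item A move yields a message. This becomes the offer of $R$.
\item The heap is empty. Then $R$ has no offer.
\item A move ends at least $4^i$ time units after the advance began. Then $R$ offers a tick with the stamp of that move.
\end{itemize}
The three calls are as follows.
\begin{description}
\item[\textsc{Start}.] Start the children and insert their offers. Insert $(t,1)$ with stamp $p(t)$ for each terminal $t$ with home $R$ and $p(t)>0$. Advance.
\item[\textsc{Take}.] Advance.
\item[$\textsc{Tell}(v,y)$.] Undo the listed moves with stamp at most $y$, last first. Insert $(v,1)$ with stamp $y$. Advance.
\end{description}
We start the root and call \textsc{Take} on it until it has no offer. We put $f(t)=\max(p(t),0)$ for terminals, and $f(v)=0$ for the other vertices for which nothing is recorded.

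To undo moves we keep one global log, to which the address and old content of every write are appended. A move occupies a contiguous stretch of the log, which includes the writes made in its calls to children. It is undone by going backwards through this stretch and restoring the old contents. These restoring writes are logged like any others, so an ancestor can undo them in turn. Undoing a move restores the entire memory of the descendants of $R$, and takes time proportional to that of the move.

\paragraph{Analysis.}
The stamp of a \textsc{Take} is that of the offer taken. A sequence of calls following \textsc{Start} is \emph{legal} if its stamps never increase, \textsc{Take} is called only when there is an offer, every \textsc{Tell} has a stamp at least that of the current offer, and no vertex is told twice. A move of $R$ \emph{stands} if $R$ has not undone it. The children of $R$ behave exactly as if only the standing moves had been made.

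\begin{lemma}\label{lem:order}
Let $R$ receive a legal sequence. Then the standing moves of $R$ have non-increasing stamps and give every child a legal sequence. The offer following a call with stamp $y$ has stamp at most $y$. No vertex is ready in two of the offers taken from $R$.
\end{lemma}
\begin{proof}
This is clear for leaves. We use induction on the level and on the number of calls and moves. We show along the way that when a call with stamp $y$ begins to advance, all heap entries have stamps at most $y$ and all standing moves have stamps at least $y$.

For \textsc{Take} this holds because $y$ is the stamp of the last move. Consider $\textsc{Tell}(v,y)$. The listed moves that remain have stamps above $y$. The unlisted standing moves have stamps at least that of the previous call, which is at least $y$. If some move is undone, the earliest one undone had removed a largest entry of the restored heap, so all entries have stamps at most $y$. If none is undone, then by legality $R$ had no offer, and its heap is empty.

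A move with stamp $y$ makes a legal call, since earlier standing moves have stamps at least $y$ and no offer in the heap exceeds $y$. By induction it inserts only entries with stamps at most $y$.

Among the standing moves each counter drops from $1$ to $0$ at most once, so each task is carried out at most once. Finally, $R$ never undoes a move whose offer has been taken.
\qed\end{proof}

\begin{lemma}\label{lem:correct}
At termination, $f(v)=\max(\Val(v),0)$ for all $v$.
\end{lemma}
\begin{proof}
Every message ever produced is true, by induction on the time of its production. The only case to check is the counter of a $\pn$-vertex reaching $0$ in a move with stamp $y$. By Lemma~\ref{lem:order}, the standing decrements came from distinct children and had stamps at least $y$. Hence all arcs of the region that leave the vertex lead into $\Attr(T_y)$. By (\ref{eq:attr}), $f(v)\leq\max(\Val(v),0)$.

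At termination the root's heap is empty, so its children have no offers, and so on down the tree. Thus all heaps are empty. Every arc entering a vertex $u$ with $f(u)>0$ has been told so with stamp $f(u)$, and every message yielded by a standing move has been taken.

Offers are taken in order of non-increasing stamps. By induction on the level, $f(v)$ is therefore the maximum of $f$ over the successors of $v$ if $v\in V_{\px}$, and the minimum if $v\in V_{\pn}$. It follows that for $y>0$ the set $\{v:f(v)\geq y\}$ contains $T_y$ and is closed under the two attractor rules. So it contains $\Attr(T_y)$.
\qed\end{proof}

\begin{lemma}\label{lem:time}
The algorithm takes $O(m)$ time.
\end{lemma}
\begin{proof}
A heap at level $i$ has $O(s_i)$ entries, so a move costs $O(2^i)$ plus one call to a child. An advance costs at most $4^i$ plus one move. The undoing in a \textsc{Tell} costs at most a constant times the preceding advance. By induction, there is a constant $\kappa\geq4$ such that an advance, a \textsc{Take} or a \textsc{Tell} at level $i$ costs at most $\kappa^{i+1}$.

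Let $\tau(R)$ be the largest total time of \textsc{Start} and a legal sequence on $R$. It is $O(1)$ for a leaf. Let $R$ have level $i\geq1$ and let $X$ range over its children.

There are at most $b(R)\leq\sum_Xb(X)$ calls to \textsc{Tell} on $R$, each undoing moves of a single advance. So the moves that do not stand, and their undoing, cost $O(\kappa^i\sum_Xb(X))$.

By Lemma~\ref{lem:order}, the calls made by \textsc{Start} and the standing moves cost at most $\sum_X\tau(X)$. At most $2\sum_Xb(X)$ standing moves concern a won or a ready vertex. Every other standing move takes a tick, and a child spends at least $4^{i-1}$ time on each tick it offers. So there are at most $\sum_X\tau(X)/4^{i-1}$ of those. Every \textsc{Take} on $R$ can be charged to the standing move that produced its offer. Altogether,
\[
\tau(R)\leq\bigl(1+O(2^{-i})\bigr)\sum_X\tau(X)+O(\kappa^i)\sum_Xb(X).
\]
The product of the factors $1+O(2^{-i})$ converges. Hence the root takes time
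\[
O\Bigl(m+\sum_{i\geq1}\kappa^i\,m/s_{i-1}^{\gamma}\Bigr)=O(m).
\]

The homes, counters and lists of children are computed beforehand in time $O(\sum_Rb(R))=O(m)$. We merge boundary lists from the bottom up, using an array indexed by vertices and counting the arcs incident to each vertex.
\qed\end{proof}

Together with Proposition~\ref{prop:recover} and Lemma~\ref{lem:division}, this proves the following.

\begin{theorem}\label{thm:strong}
For fixed $C$ and $\gamma>0$, an SRG with $m$ arcs, given together with a $(C,\gamma)$-division, can be strongly solved in $O(m)$ time by a deterministic comparison-based algorithm.\qed
\end{theorem}

\begin{corollary}\label{cor:planar}
An SRG with a planar underlying graph can be strongly solved in $O(m)$ time by a deterministic comparison-based algorithm. On any fixed class as in Lemma~\ref{lem:division}, $O(m)$ comparisons suffice.\qed
\end{corollary}
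Every proper minor-closed class has separators of size $O(\sqrt N)$ \cite{AST}, so the second statement applies to it.

\subsection{Weakly}
Let $m\geq2n$ and $\alpha=\alpha(m,n)\geq6$. Put
\[
c=\lfloor(\alpha-4)/2\rfloor,\qquad\rho=\lceil m/n\rceil,\qquad B=\lfloor cm/40\rfloor.
\]
We construct a distribution on games under which every deterministic black-box algorithm making at most $B$ operations errs with probability at least $1/\log n$.

The games are long paths with a few obstacles on them. An adversary inserts a new obstacle whenever the algorithm has worked for a while, in such a way that all analyses that have already passed the spot remain valid. Those analyses contain a terminal of low payoff, so they do not reveal whether the obstacle can also be passed with high payoffs alone.

\subsubsection{Parameters.}
Let $N(d)=2^{4^d}$ and define
\[
D_0(d)=d,\qquad D_e(d)=D_{e-1}^{(N(d)^2)}(d+4^d).
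\]
These functions are increasing. Put $d_0=\rho+c+3$ and $D=D_c(d_0)$. Then $D\geq d_0\geq6$ and
\begin{equation}\label{eq:dzero}
2^{d_0-3}\geq(\rho+1)(c+1)\geq c\rho+4.
\end{equation}

\begin{lemma}\label{lem:ack}
$A_2(D)<\log n$. In particular, $2\cdot2^{2^{4D}}<\log n$.
\end{lemma}
\begin{proof}
We claim that $D_e(d)\leq A_{2e+1}(d)$ for $d\geq3$. This is clear for $e=0$. For $e\geq1$, the number $y=A_2(d)$ is at least both $N(d)^2$ and $d+4^d$, so
\[
D_e(d)\leq A_{2e-1}^{(y)}(y)=A_{2e}(y)\leq A_{2e}(A_{2e}(d))\leq A_{2e+1}(d).
\]
Since $d_0\leq A_{2c+1}(\rho)$, we get $D\leq A_{2c+2}(\rho)$ and then $A_2(D)\leq A_{2c+3}(\rho)$. The latter is below $\log n$ because $2c+3<\alpha$.
\qed\end{proof}

Thus $n$ is enormous compared with $D$, which we use without further comment. Set
\[
r=\lfloor n/2^{D+5}\rfloor,\quad g=2^{3D},\quad k=\lceil\log^2n\rceil,\quad\ell=2\lfloor m/(8\cdot4^D)\rfloor,\quad M=4^D\ell.
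\]
Then $m/8\leq M\leq m/4$ and $\ell\geq2g$. By (\ref{eq:dzero}) we have $B\leq c\rho n\leq2^{D-3}n$, so $B/r+1\leq g$.

\subsubsection{The Games.}
The $\px$-vertices are $z_1,\ldots,z_M$, and $v_0=z_M$. Some positions $q\in\{1,\ldots,M\}$, always including $1$, are \emph{gates}. A gate has a list of \emph{clauses}, which are non-empty sets of terminals. If $q$ is not a gate, the only arc from $z_q$ leads to $z_{q-1}$. If it is a gate, $z_q$ has an arc to a separate $\pn$-vertex for each clause. That vertex has arcs to the terminals of the clause and, if $q>1$, to $z_{q-1}$.

Hence $z_q\in\Attr(S)$ if and only if $S$ includes a clause of every gate $q'\leq q$. Retrograde analysis finds $z_1,z_2,\ldots$ in this order. We may therefore write a state as $(S,q)$, and call $q$ its \emph{position}. The positions $a\ell+1,\ldots,(a+1)\ell$ form \emph{cell} $a$, for $0\leq a<4^D$.

The payoffs are independent and uniform in $(0,1)$. An \emph{interval of depth $d$} is one of the form $[j2^{-d},(j+1)2^{-d})$. We only use subintervals of $J_0=[1/2,1/2+2^{-d_0})$ of depth at most $D$. A terminal is \emph{above} or \emph{below} an interval if its payoff is.

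For each $i\leq g$ and each such interval $I$ we draw two samples. The set $\Low(i,I)$ consists of $k$ uniform draws from the terminals below $I$, and $\High(i,I)$ of $k$ uniform draws from those above $I$. Given the payoffs, all draws are independent. If there is nothing to draw from, we use an arbitrary terminal.

A \emph{schedule} is a sequence $(a_1,I_1),\ldots,(a_h,I_h)$ of cells and intervals, with $1\leq h\leq g$ and $a_1=0$, together with one bit. It defines a game whose $i$th gate is at position $a_i\ell+i$ and has the following clauses.
\begin{itemize}
\item The singleton $\{t\}$ for every $t\in\Low(1,I_1)\cup\cdots\cup\Low(i,I_i)$ that is below $I_i$.
\item The set $\High(i,I_i)$, unless $i=h$ and the bit is $0$.
\item The set $T$, if $i=1$. This only serves to give every terminal an incoming arc.
\end{itemize}
The game is acyclic and has at most $M+n+1+g(3gk+k+2)\leq m$ arcs. The number of schedules is at most $2^{(3D+1)g+2}\leq2^{2^{4D}}$. Our distribution chooses the schedule uniformly, independently of the payoffs and samples.

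\subsubsection{The Cost of Sorting.}
Fix a deterministic algorithm that always stops within $B$ operations. A \emph{run} is its behavior under some sequence of answers, truthful or not, in which a step from position $q$ is either refused or answered by $z_{q+1}$. There are at most $2^B$ runs, and each has at most $B+1$ states.

An \emph{error} of a set $S$ with respect to an interval $I$ is a terminal in $S$ that is below $I$, or a terminal outside $S$ that is above $I$. A state \emph{fits} $I$ if its set has fewer than $4r$ errors. It then fits every interval containing $I$. The \emph{parts} of an interval of depth $d$ are its $N(d)$ subintervals of depth $d+4^d$.

\begin{lemma}\label{lem:fit}
With probability at least $3/4$, the payoffs have the following properties. There are terminals above and below $J_0$. In no run is there an interval $J\subseteq J_0$, of depth $d$ with $d+4^d\leq D$, such that every part of $J$ is fitted by some state.
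\end{lemma}
\begin{proof}
By a Chernoff bound, with probability at least $7/8$ every interval of every depth $d\leq D$ contains at least $2^{-d-1}n$ payoffs. This gives the first property.

Fix $J$ and write $N=N(d)$. Fix also sets $S_1,\ldots,S_N$, one for each part, in the order of the parts. Call a terminal \emph{good} if its payoff is in $J$ and it is not an error of any $S_j$ with respect to the $j$th part.

A given terminal can be good for payoffs from at most two parts. Indeed, if two parts have the $j$th part strictly between them, then the terminal is an error of $S_j$ for all payoffs in one of the two. So the terminals are good independently, each with probability at most $2\cdot2^{-d}/N\leq1/N$. By (\ref{eq:dzero}), the probability that at least $2^{-d-2}n$ are good is at most
\[
2^nN^{-2^{-d-2}n}=2^{n-2^{d-2}n}\leq2^{-(c\rho+3)n}.
\]
There are at most $2^{D+1}2^B(B+1)^{2^D}\leq2^{(c\rho+1)n}$ ways to choose $J$, a run and $N$ of its states. So with probability at least $7/8$, every such choice has fewer than $2^{-d-2}n$ good terminals.

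On the other hand, fitting states for all parts would have fewer than $4rN\leq2^{-d-3}n$ errors in total. This would leave more than $2^{-d-2}n$ good terminals.
\qed\end{proof}
From now on we assume that the payoffs have these properties.

\subsubsection{The Adversary.}
The adversary knows the payoffs and answers comparisons truthfully. It builds a schedule while running the algorithm in \emph{rounds}.

To play round $i$ at $(a,I)$, it appends $(a_i,I_i)=(a,I)$ to the schedule and declares the members of $\Low(i,I)$ to be \emph{keys}. A state is \emph{$I$-low} if its set contains a key, from this or an earlier round, that is below $I$. The adversary then runs the algorithm for $r$ operations and answers steps as follows.
\begin{itemize}
\item A step onto the new gate $a\ell+i$ succeeds if and only if the state is $I$-low.
\item A step onto the gate of an earlier round succeeds if and only if the state's set includes one of that gate's clauses, the clause $\High$ among them.
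\item Every other step from a position less than $M$ succeeds.
\end{itemize}
If the algorithm stops during a round, so does the adversary. This happens in round $g$ at the latest.

After $i$ rounds, call a pair $(a,I)$ \emph{open} if every state with position greater than $a\ell+i$ is $I$-low. An open pair stays open when $a$ is increased or $I$ is replaced by a subinterval. It also stays open when a round is played at it, since states that are not $I$-low cannot pass the new gate.

The rounds are chosen by the procedure $\textsc{Play}(e,J,a,w)$, which works on the $w$ cells starting with cell $a$ and returns a subinterval of $J$. If $e=0$, it returns $J$. Otherwise let $J_1,\ldots,J_N$ be the parts of $J$ from the top down, and set $j=1$ and $I=J_1$. Call a state \emph{fresh} for this call if its set contains no key below $J$ that was declared before the call began. Split the $w$ cells into $N^2$ consecutive \emph{blocks} of $w'=w/N^2$ cells. For each block in turn, with first cell $a'$, do the following.
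\begin{enumerate}
\item Play rounds at $(a',I)$ for as long as no fresh state has position at least $(a'+w')\ell$ and no state fits $I$.
\item If some fresh state has position at least $(a'+w')\ell$, replace $I$ by the result of $\textsc{Play}(e-1,I,a',w')$.
\item Otherwise the block is \emph{lost}. Increase $j$ by one and set $I=J_j$.
\end{enumerate}
After the last block, return $I$.

The adversary calls $\textsc{Play}(c,J_0,0,4^D)$. The initial state fits no subinterval of $J_0$, provided that, as in the proof of Lemma~\ref{lem:fit}, at least $n/8$ payoffs lie in $[3/4,1)$. We include this among the assumed properties. The first round is then played at cell $0$.

\paragraph{Analysis.}
We first check that the procedure is well defined. A call with parameter $e$ on an interval of depth $d$ only produces intervals of depth at most $D_e(d)$, by induction, because it makes at most $N(d)^2$ recursive calls. So all depths are at most $D$.

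In a call on an interval of depth $d$, the number $w$ is a multiple of $4^{D-d}$. This holds at the top. A recursive call divides $w$ by $4^{4^d}$ and increases the depth by at least $4^d$, so it continues to hold. Hence blocks consist of whole cells.

Finally, $I\subseteq J_j$ throughout, so when a block is lost some state fits $J_j$. By Lemma~\ref{lem:fit}, a call loses fewer than $N$ blocks, and $j$ never exceeds $N$.

\begin{lemma}\label{lem:play}
Suppose that $(a,J)$ is open when $\textsc{Play}(e,J,a,w)$ is called. Then all its rounds are played at open pairs. If it returns $I$, then $(a+w,I)$ is open, and at least $ew\ell/4$ successful steps onto positions in its cells were made during the call.
\end{lemma}
\begin{proof}
We use induction on $e$, the case $e=0$ being trivial. We claim that $(a',I)$ is open at the start of every block. For the first block this holds since $J_1\subseteq J$. The rounds of step 1 keep the pair open. After step 2, the pair $(a'+w',I)$ is open by induction. In step 3, all fresh states have positions less than $(a'+w')\ell$. All other states are $J$-low and hence low for the new interval, so the new pair is open too.

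When the call begins, every fresh state has position at most $a\ell+g\leq a\ell+\ell/2$. A state from which a fresh state was created is itself fresh.

Consider a block that is not lost, and trace the fresh state of step 2 back to the initial state. On the way we meet a step onto every position in the second half of every cell of the block. These $w'\ell/2$ steps were made after our call began and before the recursive call began. The recursive call contributes another $(e-1)w'\ell/4$ steps onto positions in the block, for a total of $(e+1)w'\ell/4$.

The fraction of blocks that are not lost is at least $1-1/N\geq e/(e+1)$, because $N>c\geq e$. The lemma follows.
\qed\end{proof}

The pair $(0,J_0)$ is open initially. If the outermost call returned, the algorithm would have made at least $cM/4\geq cm/32>B$ steps. So it does not return, and the algorithm stops during some round $h\leq g$. Let $G_0$ and $G_1$ be the games given by the sequence built so far and the two values of the bit.

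\begin{lemma}\label{lem:fool}
With probability at least $1-1/n$ over the samples, all answers of the adversary are correct for both $G_0$ and $G_1$. The vertex $v_0$ has different values in these games.
\end{lemma}
\begin{proof}
It suffices to check the steps onto each gate, say the $i$th. Steps made after round $i$ are answered according to its clauses.

Steps made before round $i$ succeeded. Since $(a_i,I_i)$ was open at the start of round $i$, the states they created are $I_i$-low and so include a singleton clause of the gate. The same is true of the successful steps in round $i$.

It remains to show that a state refused at this gate in round $i$ does not include $\High(i,I_i)$. Such a state is not $I_i$-low, so it includes no other clause. Each of our samples misses a given set of $r$ terminals on its side of the interval with probability at most $(1-r/n)^k\leq n^{-3}$.

At the start of round $i$, no state fits $I_i$. So every state either contains $2r$ terminals below $I_i$ or lacks $2r$ terminals above $I_i$. The history up to this point does not depend on the samples with index $i$. Hence each state of the first kind becomes $I_i$-low, except with probability $n^{-3}$.

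If they all do, a refused state arises from a state of the second kind by at most $r$ additions, and it still lacks $r$ terminals above $I_i$. The answers in round $i$ do not depend on $\High(i,I_i)$. So the refused state lacks a member of that sample, except with probability $n^{-3}$. In all rounds together we have excluded at most $g(B+1)+B\leq n^2$ events, which proves the first claim.

The adversary's current interval is only ever replaced by a subinterval or by a lower interval. Therefore every clause $\High(i,I_i)$ with $i\leq h$ lies above $I_h$. In $G_1$ every gate has such a clause, so by (\ref{eq:attr}) the value of $v_0$ is above $I_h$. In $G_0$, every clause of the last gate contains a terminal below $I_h$, so the value is below $I_h$.
\qed\end{proof}

With probability at least $1/2$ over the payoffs and samples, there is thus a schedule on whose game the algorithm errs. A uniformly chosen schedule gives an error probability of at least $1/(2\cdot2^{2^{4D}})$, which exceeds $1/\log n$ by Lemma~\ref{lem:ack}.

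Given a randomized algorithm, stop it after $B$ operations and apply this bound for each outcome of its coins. By averaging, there is a single game on which it errs or runs over with probability at least $1/\log n$. Since $B+1>cm/40\geq(\alpha-5)m/80$, we arrive at the following.

\begin{theorem}\label{thm:weak}
Let $m\geq2n$ and $\alpha(m,n)\geq6$. For every randomized black-box algorithm (Definition~\ref{def:blackbox}), there is an SRG with $n$ terminals, distinct positive payoffs and at most $m$ arcs on which, with probability at least $1/\log n$, the algorithm errs or makes more than $(\alpha(m,n)-5)\,m/80$ operations. In particular, every correct deterministic black-box algorithm makes that many operations on some such game.\qed
\end{theorem}

\begin{remark}
The restriction on the algorithm is essential to the proof. The hard games are acyclic, so an algorithm that reads their arcs solves them by backwards induction. What the theorem shows is that a deterministic linear time algorithm for all games, if there is one, must use more of the graph than retrograde analysis reports, as the algorithm of Theorem~\ref{thm:strong} does.
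\end{remark}

\end{document}
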